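# Path-norms beyond $L^1$: size-free generalization, sharp rates and limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves generalization bounds based on $L^q$ path-norms, $1<q<2$, that do not involve the number of hidden neurons. They hold for all DAG ReLU networks, including those with skip connections and order-statistic pooling. The $L^q$ path-norm cannot give such a bound alone, so it is multiplied by a spectral factor that measures how far the signs of the weights are from cancelling. The rate is $n^{1/2-1/q}$ at every depth. This exponent is optimal, and no decay is possible at $q=2$. The proof is a Riesz–Thorin theorem for ReLU networks: it prunes paths instead of weights, and controls the error by a Fourier transform in the pruning threshold.

The same tool applies to layers whose singular values decay like $i^{-1/p}$, for any $p\ge2$. Their Rademacher complexity is at most the product of the spectral norms times $n^{-1/p+o(1)}$, at any width and with a polynomial factor in the depth. This exponent is also optimal.

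## 1 Introduction

Norm-based generalization bounds aim to show that the data a network needs depends on the size of its weights rather than on their number. Call a bound *size-free* if it does not involve the number of hidden neurons. The main size-free bounds for deep ReLU networks control either the $L^1$ path-norm (Neyshabur et al., 2015; Barron & Klusowski, 2019) or the Frobenius norms of the layers (Golowich et al., 2018; Sellke, 2023; Shamir, 2026).

Gonon et al. (2024) extended the $L^1$ theory to arbitrary DAG networks and evaluated it on a pretrained ResNet18. They report an $L^1$ path-norm of $1.3\times10^{30}$ and an $L^2$ path-norm of only $250$. They ask for bounds based on $L^q$ path-norms with $q>1$.

There are two obstacles. Duplicating neurons makes the $L^q$ path-norm arbitrarily small without changing the function, so a valid bound must also detect cancellations. And even when signs cancel, the usual remedy of truncating each layer is paid for once per layer, so the resulting exponent of $n$ vanishes as the depth grows.

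First, **this work proves a size-free $L^q$ bound whose exponent does not depend on the depth.** It uses a rescaling-invariant *interpolated path-norm* $\Psi_q$, with
$$\|\Phi(\theta)\|_q\le\Psi_q(\theta)\le\|\Phi(\theta)\|_1 .$$
The quantity $\Psi_q$ is at most the $L^q$ path-norm times an explicit spectral factor. The generalization error is at most of order $\Psi_q\,n^{1/2-1/q}$, and no learning rule achieves a better exponent.

Second, **it shows how to lower the $L^1$ path-norm while barely changing the function.** A network with $\Psi_q<1$ is uniformly $\varepsilon$-close, on the unit cube, to a network of no greater depth whose $L^1$ path-norm is at most $\varepsilon^{-(2q-2)/(2-q)}$. This holds however large its own $L^1$ path-norm is.

Third, **it finds the optimal exponent for layers with power-law spectra.** The lower bound of Golowich et al. (2018) was interpreted as ruling out size-free bounds under Schatten $p$-norm constraints with $p>2$. It rules out only the rate $n^{-1/2}$: the true exponent is $1/p$. For $p=2$ and ReLU activations, the result improves the exponent $1/4$ of Shamir (2026) to any exponent below $1/2$, at the price of larger polynomial factors.

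**Table 1.** Bounds from $n$ samples at depth $D$, up to constants and logarithms. The number of paths is $|\mathcal P|$. The layers are $M_\ell$, with singular values $\sigma_i$ and spectral norms at most $r_\ell$.

| | Architecture | Constraint | Bound |
|---|---|---|---|
| Gonon et al. (2024) | DAG | $\lVert\Phi\rVert_1\le r$ | $r(D/n)^{1/2}$ |
| The same, with Hölder's inequality | DAG | $\lVert\Phi\rVert_q\le r$ | $r\lvert\mathcal P\rvert^{1-1/q}(D/n)^{1/2}$ |
| **Theorem 3.1** | DAG | $\Psi_q\le r$, $1<q<2$ | $r(D/n)^{1/q-1/2}$ |
| Golowich et al. (2018) | layered | $\lVert M_\ell\rVert_F\le br_\ell$ | $b^D(D/n)^{1/2}\prod r_\ell$ |
| Shamir (2026) | layered | $\lVert M_\ell\rVert_F\le br_\ell$ | $b(D/n)^{1/4}\prod r_\ell$ |
| **Theorem 4.1** | layered | $\sigma_i(M_\ell)\le br_\ell i^{-1/p}$ | $b^{c}D^{5/2}n^{-1/p'}\prod r_\ell$, any $p'>p\ge2$ |

**Paper structure.** Section 2 defines $\Psi_q$. Section 3 states the bound, sketches its proof and shows that it is sharp. Section 4 draws consequences, including a negative one for the dense ResNet18. Complete proofs are in Appendices A–F, and earlier work is discussed further in Appendix G.

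## 2 ReLU model and interpolated path-norms

### 2.1 ReLU model

The model is that of Gonon et al. (2024). An architecture is a finite DAG $G=(N,E)$. Its sources $N_{\rm in}$ and its sinks $N_{\rm out}$ are disjoint and have sizes $d_{\rm in}$ and $d_{\rm out}$. Given weights $\theta\in\mathbb R^E$, an input neuron $u$ returns $x_u$. Any other neuron $v$ returns
$$\rho_v\Big(\sum_{u\in\operatorname{ant}(v)}\theta^{u\to v}u(\theta,x)\Big)\qquad\text{or}\qquad k\text{-pool}\Big(\big(\theta^{u\to v}u(\theta,x)\big)_{u\in\operatorname{ant}(v)}\Big).$$
Here $\operatorname{ant}(v)$ is the set of antecedents of $v$, $\rho_v\in\{\mathrm{ReLU},\mathrm{id}\}$, and $k$-pool returns the $k$-th largest coordinate. Output neurons are identity neurons, and together they define $R_\theta(x)$.

Biases are edges from a constant input, and pooling neurons have none. The depth is $D$ and the largest pooling kernel has size $K$, with $K=1$ if there is no pooling. The number of distinct pairs ($k$, kernel size) is $P$. A network is *of the type of $G$* if it has the same inputs and outputs, has depth at most $D$, and uses only these pairs.

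The path-lifting $\Phi(\theta)$ lists the product of the weights along each path from an input to an output. It is also defined for complex weights. Operations on weight vectors are entrywise, and $\|M\|$ is the spectral norm of a matrix $M$.

### 2.2 Certificates, splittings and interpolated path-norms

The first definition extends the product of spectral norms to DAGs. For $w\in\mathbb C^E$ and $h\in\mathbb C^{N\setminus N_{\rm out}}$, let
$$Q_v(w,h)=\begin{cases}\big|\sum_u w^{u\to v}h_u\big|^2&\text{if $v$ is a ReLU or identity neuron,}\\[2pt] \sum_u|w^{u\to v}h_u|^2&\text{if $v$ is a pooling neuron.}\end{cases}$$

**Definition 2.1.** A *certificate* for a bounded set $\mathcal W\subset\mathbb C^E$ is a vector $\lambda\in[0,\infty)^N$, equal to $1$ on the outputs, such that
$$\sum_{v\notin N_{\rm in}}\lambda_vQ_v(w,h)\le\sum_{u\notin N_{\rm out}}\lambda_u|h_u|^2\qquad\text{for all }w\in\mathcal W\text{ and all }h.\tag{1}$$
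Let $S(\mathcal W)$ be the infimum of $(\sum_{u\in N_{\rm in}}\lambda_u)^{1/2}$ over all certificates.

For a layered network without pooling, with matrices $M_\ell(w)$, take $\lambda$ constant on each layer. This gives
$$S(\mathcal W)\le\sqrt{d_{\rm in}}\ \prod_\ell\ \sup_{w\in\mathcal W}\|M_\ell(w)\|.\tag{2}$$

**Definition 2.2.** A *splitting* of $\theta$ is a finite sum $\theta=\sum_{j\in\mathbb Z}\theta_j$ with $\theta_j\in\mathbb R^E$, in which each edge entering a pooling neuron is nonzero for at most one $j$. Write $\theta[z]=\sum_jz^j\theta_j$. For $1\le q\le2$, set $s=2-2/q$. The *interpolated path-norm* is
$$\Psi_q(\theta)=\inf\ \Big\|\Phi\Big(\sum_jt^j|\theta_j|\Big)\Big\|_1^{1-s}\ S\big(\{\theta[z]:|z|=T\}\big)^{s}.$$
The infimum runs over all splittings and all $\eta>0$, with $t=e^{-s\eta}$ and $T=e^{(1-s)\eta}$.

Any single splitting gives an upper bound on $\Psi_q$. The first factor takes one forward pass to compute. The second is bounded by (2), or by solving the linear matrix inequalities (1).

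**Proposition 2.1.** The quantity $\Psi_q$ is invariant under neuron-wise rescalings. It is multiplied by $c>0$ when all weights entering the outputs are multiplied by $c$. Moreover,
$$\|\Phi(\theta)\|_q\le\Psi_q(\theta)\le\|\Phi(\theta)\|_1,\qquad\Psi_2(\theta)=S(\{\theta\}).$$

**Splitting by magnitude yields the $L^q$ path-norm.** Let $\lfloor\theta\rfloor$ be $|\theta|$ rounded down to integer powers of $2$, ignoring zero weights. Put in $\theta_j$ the edges with $\lfloor\theta\rfloor=2^{-j}$, and take $\eta=\frac q2\log2$. Then $t=2^{1-q}$, $T=2^{1-q/2}$ and $\sum_jt^j|\theta_j|\le|\theta|^q$. For every network with $\Phi(\theta)\neq0$, it follows that
$$\Psi_q(\theta)\le\kappa_q(\theta)^{2-2/q}\,\|\Phi(\theta)\|_q,\qquad\kappa_q(\theta)=\frac{S\big(\{\theta\lfloor\theta\rfloor^{q/2-1+i\omega}:\omega\in\mathbb R\}\big)}{\|\Phi(|\theta|^{q/2})\|_2}.\tag{3}$$
Thus $\kappa_q$ compares a product of spectral norms with an $L^2$ path-norm, after the magnitudes are raised to the power $q/2$. Duplicated neurons make it large. Any base greater than $1$ can replace $2$.

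**For most sign patterns, the width enters only through its logarithm.** Consider a scalar-valued network with magnitudes $a\in(0,\infty)^E$. Let $\alpha_v$ be the sum, over paths from the inputs to $v$, of the products of $a^q$. Define the imbalance
$$\Delta=\max\Big(1,\ \max_u\sum_{v}\frac{\alpha_u(a^{u\to v})^q}{\alpha_v}\Big).$$
It is rescaling-invariant. For example, it equals $1$ when every hidden layer is a square matrix whose rows and columns share a common $\ell^q$ norm.

**Theorem 2.1.** Let $1<q<2$ and $0<\delta<1$. For all but a fraction $\delta$ of the weights $\theta$ with $|\theta|=a$,
$$\Psi_q(\theta)\le e\,\Big[d_{\rm in}\big(16\,\Delta\log(14|E|^2/\delta)\big)^D\Big]^{1-1/q}\,\|\Phi(\theta)\|_q .$$

For comparison, Hölder's inequality at width $W$ puts $d_{\rm in}W^{D-1}$ inside the bracket. Theorem 2.1 only describes the typical size of $\Psi_q$. The generalization bound makes no assumption on the signs.

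## 3 Generalization bound

### 3.1 Main result

Let $(X_i,Y_i)_{i\le n}$ be iid copies of $(X,Y)$, with $\|X\|_\infty\le B$ almost surely and $B\ge1$. Let the loss $\ell(\cdot,y)$ be $L$-Lipschitz for the Euclidean norm, with $\mathbb E|\ell(0,Y)|<\infty$. The generalization error of a function $f$ is
$$\operatorname{gen}(f)=\mathbb E\,\ell(f(X),Y)-\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).$$

**Theorem 3.1.** For every architecture $G$, every $1<q<2$ and every $\Theta\subset\mathbb R^E$,
$$\mathbb E\sup_{\theta\in\Theta}\operatorname{gen}(R_\theta)\le4LB\,\Big(\frac{4C^2}{n}\Big)^{1/q-1/2}\sup_{\theta\in\Theta}\Psi_q(\theta),$$
where $C^2=D\log((3+2P)K)+\log(3d_{\rm in}d_{\rm out})$. In particular, the bound holds with $\kappa_q(\theta)^{2-2/q}\|\Phi(\theta)\|_q$ in place of $\Psi_q(\theta)$.

Letting $q\to1$ recovers the $L^1$ bound up to a constant factor. The theorem follows from an approximation result.

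**Theorem 3.2.** Let $1<q<2$, $s=2-2/q$ and $\Psi_q(\theta)<r$. For every $\tau>0$ there is a network $\theta'$ of the type of $G$ such that
$$\|\Phi(\theta')\|_1\le r\tau^{-s},\qquad\|R_\theta(x)-R_{\theta'}(x)\|_2\le r\tau^{1-s}\|x\|_\infty\quad\text{for all }x.$$

*Sketch of proof.* Details are in Appendices B and C.

**Known ingredients.** The $L^1$ bound of Gonon et al. (2024) does not depend on the size of the graph. So $\theta'$ may have many more neurons than $\theta$. The usual way to build an approximant is to truncate each layer. If a layer then has spectral error $\tau^{1-s}$ and contributes $\tau^{-s}$ to the path-norm, the total path-norm is $\tau^{-sD}$. This gives only the rate $n^{-(1-s)/(2(1-s+sD))}$.

**New ingredients.** The index $j$ of the splitting is read as a *delay*. The network is unfolded, and only paths of total delay at most $m$ are kept. A neuron is therefore computed accurately when it feeds a large weight, and coarsely when it feeds a small one. Markov's inequality bounds the path-norm that remains.

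Pruning changes the activations, so the error is not a sum over the removed paths. To control it, all thresholds $m$ are considered at once. As a function of $m$, each edge acts by convolution and each nonlinearity acts pointwise. Parseval's identity handles the edges and the Lipschitz property handles the nonlinearities. Both steps have constant $1$, so nothing accumulates with the depth. ∎

### 3.2 Can the bound be improved?

**Theorem 3.3.** Let $1\le q\le2$ and $n\ge1$, and take the loss $|\hat y-y|$. There are an input distribution on $\{\pm1\}^{d_{\rm in}}$, with $d_{\rm in}<4n$, and a set $\Theta$ of one-hidden-layer networks with $\Psi_q\le1$, such that:

1. With $Y=0$, every sample satisfies $\sup_{\theta\in\Theta}\operatorname{gen}(R_\theta)\ge\frac18n^{1/2-1/q}$.
2. For every learning rule, there is $\theta\in\Theta$ such that the rule has expected test loss at least $\frac1{16}n^{1/2-1/q}$ when $Y=R_\theta(X)$.

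Moreover, for any $q>1$ and $\varepsilon>0$, there is a set of one-hidden-layer networks with $\|\Phi\|_q\le\varepsilon$ and $\Psi_2\le1$ whose worst generalization error is at least $1/4$.

So the exponent in Theorem 3.1 is optimal, and $q=2$ is the exact threshold. The last statement shows that $\kappa_q$ cannot be dropped, even if the spectral bound $\Psi_2$ is controlled.

## 4 Consequences

**Power-law spectra.** The Rademacher complexity of a class on points $x_1,\dots,x_n$ is $\mathcal R_n=\frac1n\mathbb E\sup_f\sum_i\varepsilon_if(x_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Theorem 4.1.** Let $2\le p<p'<\infty$, $b\ge1$ and $r_1,\dots,r_D>0$. Consider all scalar-valued networks $M_D\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(M_1x))$, of arbitrary widths, such that
$$\sigma_i(M_\ell)\le r_\ell\min(1,\,b\,i^{-1/p})\qquad\text{for all }i,\ell .$$
For any points in the unit ball of any Euclidean space,
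$$\mathcal R_n\le c\,b^{c}\,D^{5/2}\,r_1\cdots r_D\ n^{-1/p'},$$
where $c$ depends only on $p$ and $p'$. Conversely, for $D\ge2$ there are points such that $\mathcal R_n\ge\frac14r_1\cdots r_D\,n^{-1/p}$.

The hypothesis holds if each $M_\ell$ has spectral norm at most $r_\ell$ and Schatten $p$-norm at most $br_\ell$. Truncating the spectra and then applying Shamir (2026) gives the exponent $1/(2p)$.

Martin & Mahoney (2020) fit the eigenvalue densities of $M_\ell^\top M_\ell$ in trained networks by power laws, with exponents $\alpha$ mostly between $2$ and $4$. This corresponds to $p=2(\alpha-1)\ge2$, the range of Theorem 4.1. In that range the decay does not bound the Frobenius norms independently of the width.

**Heavy-tailed weights.** Fix $D\ge2$ and $1<\alpha<q<2$. Take $W\times W$ hidden layers with circulant magnitudes $(i^{-1/\alpha})_{i\le W}$, and a last layer with magnitudes $1/W$.

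The $L^1$ path-norm is of order $W^{(D-1)(1-1/\alpha)}$, and each hidden layer has Frobenius norm at least $\sqrt W$. The earlier bounds in Table 1 therefore need a number of samples that grows as a power of $W$. Here $\Delta=1$ and $\|\Phi\|_q=O(W^{1/q-1})$. By Theorem 2.1, 99% of the sign patterns have $\Psi_q=O((\log W)^{D/2})$. By Theorem 3.1, this whole set of networks generalizes from a number of samples polylogarithmic in $W$.

**The dense ResNet18 remains out of reach.** Gonon et al. (2024, Table 3) report $\|\Phi\|_2=250$ and $\|\Phi\|_4=7.2\times10^{-6}$. Taking these values as given, Hölder's inequality yields, for $1\le q\le2$,
$$\|\Phi\|_q\,n^{1/2-1/q}\ge\|\Phi\|_2\Big(\frac{\|\Phi\|_2^4}{n\|\Phi\|_4^4}\Big)^{1/q-1/2}\ge250\,\Big(\frac{10^{30}}n\Big)^{1/q-1/2}.$$
No choice of $q$ makes Theorem 3.1 informative for this network on ImageNet, whatever its signs. What is gained in the norm is lost in the rate, and Theorem 3.3 shows that the rate cannot be improved over the class.

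## 5 Conclusion

**Contribution.** Size-free generalization extends beyond the $L^1$ path-norm and the Frobenius norm. It holds for every $q<2$ once cancellations are accounted for, and for every Schatten exponent $p<\infty$. In both cases the exponent of $n$ is optimal and does not depend on the depth.

**What remains open.** These results do not close the gap for dense pretrained ResNets, and no experiment is reported here. The factor $\kappa_q$ has not been measured on trained networks. It is also open whether penalizing the two factors in Definition 2.2 during training can give accurate networks with informative bounds. Theorem 4.1 leaves the factor $n^{o(1)}$ undetermined.

# Supplementary material

## A Basic properties

**Lemma A.1.** If $w\in\mathcal W$, then $\|\Phi(w)\|_2\le S(\mathcal W)$. If $|w|\le a$ for all $w\in\mathcal W$, then $S(\mathcal W)\le\|\Phi(a)\|_1$.

*Proof.* In (1), take $h$ to be the indicator of a neuron $u$. This gives $\lambda_u\ge\sum_v\lambda_v|w^{u\to v}|^2$. Iterating from the inputs to the outputs proves the first claim.

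For the second claim, we may assume $a>0$ by continuity. Define $\alpha_u=1$ on the inputs and $\alpha_v=\sum_ua^{u\to v}\alpha_u$ elsewhere. Define $\beta_v=\alpha_v$ on the outputs and $\beta_u=\sum_va^{u\to v}\beta_v$ elsewhere. For both kinds of neurons, Cauchy–Schwarz gives
$$Q_v(w,h)\le\Big(\sum_ua^{u\to v}|h_u|\Big)^2\le\alpha_v\sum_ua^{u\to v}\frac{|h_u|^2}{\alpha_u}.$$
Multiply by $\beta_v/\alpha_v$ and sum over $v$. This shows that $\lambda=\beta/\alpha$ is a certificate. Finally, $\sum_{N_{\rm in}}\lambda_u=\sum_{N_{\rm out}}\alpha_v^2\le\|\Phi(a)\|_1^2$. ∎

*Proof of Proposition 2.1.* A rescaling multiplies $\theta^{u\to v}$ by $c_v/c_u$, where $c>0$ equals $1$ on inputs and outputs. Apply it to every $\theta_j$. Path-liftings are unchanged, and a certificate $\lambda$ becomes $\lambda/c^2$. This proves invariance.

If the weights entering the outputs are multiplied by a scalar $c>0$, multiply $\lambda$ by $c^2$ outside the outputs. This proves homogeneity.

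The trivial splitting $\theta_0=\theta$ gives
$$\Psi_q(\theta)\le\|\Phi(\theta)\|_1^{1-s}\,S(\{\theta\})^s.\tag{4}$$
By Lemma A.1, this is at most $\|\Phi(\theta)\|_1$.

It remains to prove the lower bound. For $q=1$, use $\sum_j|\theta_j|\ge|\theta|$. For $q=2$, the set $\{\theta[z]:|z|=1\}$ contains $\theta$, so $\Psi_2=S(\{\theta\})\ge\|\Phi(\theta)\|_2$.

Now let $1<q<2$. For each path $p$, the function $g_p(z)=\Phi_p(\theta[z])$ is a Laurent polynomial. The harmonic measure of the annulus $t<|z|<T$ at the point $1$ has the form $(1-s)\mu_0+s\mu_1$, where $\mu_0$ and $\mu_1$ are probability measures on the inner and outer circles. Subharmonicity of $\log|g_p|$ and Jensen's inequality give
$$|g_p(1)|\le\|g_p\|_{L^1(\mu_0)}^{1-s}\,\|g_p\|_{L^2(\mu_1)}^{s}.$$
Since $1/q=(1-s)+s/2$, Hölder's inequality over the paths yields
$$\|\Phi(\theta)\|_q\le\max_{|z|=t}\|\Phi(\theta[z])\|_1^{1-s}\ \max_{|z|=T}\|\Phi(\theta[z])\|_2^{s}.$$
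By the triangle inequality and Lemma A.1, these two factors are at most those in Definition 2.2. ∎

## B Pruning paths

**Lemma B.1.** Let $(\theta_j)$ be a splitting and $0<t<1<T$. Let $A=\|\Phi(\sum_jt^j|\theta_j|)\|_1$, and let $\lambda$ be a certificate for $\{\theta[z]:|z|=T\}$. For every $m_0\in\mathbb Z$ there is a network $\theta'$ of the type of $G$ such that, for all $x$,
$$\|\Phi(\theta')\|_1\le A\,t^{-m_0},\qquad\|R_\theta(x)-R_{\theta'}(x)\|_2^2\le T^{-2(m_0+1)}\sum_{u\in N_{\rm in}}\lambda_ux_u^2 .$$

*Proof.* **Step 1: delayed neurons.** For $m\in\mathbb Z$ and an input neuron $u$, set $u_m=x_u\mathbb 1_{m\ge0}$. For any other neuron $v$, define $v_m$ by the same formula as $v(\theta,x)$, with each term $\theta^{u\to v}u(\theta,x)$ replaced by
$$\sum_j\theta_j^{u\to v}\,u_{m-j}.$$
Let $R_m=(v_m)_{v\in N_{\rm out}}$.

The splitting is finite. By induction along the graph, $v_m=v(\theta,x)$ for all large $m$, and $v_m=0$ for all sufficiently negative $m$. Neither threshold depends on $x$.

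**Step 2: all thresholds at once.** Fix $x$ and put $\delta_v(m)=T^m(v(\theta,x)-v_m)$. Since $T>1$, Step 1 shows that $\delta_v$ is summable over $\mathbb Z$. For $|\zeta|=1$, let $\hat\delta_v(\zeta)=\sum_m\delta_v(m)\zeta^m$.

Because $\theta=\sum_j\theta_j$, the weighted error on the edge $u\to v$ is
$$T^m\Big(\theta^{u\to v}u(\theta,x)-\sum_j\theta_j^{u\to v}u_{m-j}\Big)=\sum_jT^j\theta_j^{u\to v}\,\delta_u(m-j).$$
This is a convolution in $m$, with transform $\theta[T\zeta]^{u\to v}\,\hat\delta_u(\zeta)$.

The ReLU and the identity are $1$-Lipschitz. An order statistic is $1$-Lipschitz for the maximum norm, and hence for the Euclidean norm. With $d\zeta$ the uniform probability on the unit circle, Parseval's identity gives
$$\sum_m\delta_v(m)^2\le\int Q_v\big(\theta[T\zeta],\hat\delta(\zeta)\big)\,d\zeta\qquad(v\notin N_{\rm in}).$$
Multiply by $\lambda_v$ and sum over $v$. Apply (1) for each $\zeta$, then Parseval's identity again:
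$$\sum_{v\notin N_{\rm in}}\lambda_v\sum_m\delta_v(m)^2\le\sum_{u\notin N_{\rm out}}\lambda_u\sum_m\delta_u(m)^2.$$
The hidden neurons contribute the same finite amount to both sides. Cancelling it leaves
$$\sum_{m\in\mathbb Z}T^{2m}\|R_\theta(x)-R_m(x)\|_2^2\le\Big(\sum_{m\le-1}T^{2m}\Big)\sum_{u\in N_{\rm in}}\lambda_ux_u^2.\tag{5}$$

**Step 3: averaging.** For $m\le m_0$, let $\pi_m=T^{2m}/\sum_{j\le m_0}T^{2j}$, and set $R'=\sum_{m\le m_0}\pi_mR_m$. By convexity,
$$\|R_\theta(x)-R'(x)\|_2^2\le\sum_{m\le m_0}\pi_m\|R_\theta(x)-R_m(x)\|_2^2.$$
Together with (5), this gives the stated error bound for $R'$.

**Step 4: $R'$ is a network with small path-norm.** For each non-input neuron $v$ and each $m$, create a copy $(v,m)$ with the same activation. Its incoming edges are:

- for each hidden antecedent $u$ and each index $j$ of the splitting, an edge from $(u,m-j)$ with weight $\theta_j^{u\to v}$;
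- for each input antecedent $u$, one edge from $u$ with weight $\sum_{j\le m}\theta_j^{u\to v}$.

If $v$ is a pooling neuron, use only the single index attached to each of its edges. Zero edges are kept, so kernel sizes do not change. The copy $(v,m)$ computes $v_m$.

Let $\alpha_v$ be the $L^1$ path-norm from the inputs to $v$ for the weights $\sum_jt^j|\theta_j|$. We claim that the $L^1$ path-norm up to $(v,m)$ is at most $t^{-m}\alpha_v$. An input antecedent contributes at most $t^{-m}\sum_jt^j|\theta_j^{u\to v}|$, because $t^{j-m}\ge1$ when $j\le m$. By induction, a hidden antecedent contributes at most $\sum_j|\theta_j^{u\to v}|\,t^{j-m}\alpha_u$. Summing over the antecedents proves the claim.

Only finitely many terms of $R'$ are nonzero, and output neurons are identity neurons. So the average over $m$ can be absorbed into the weights entering the outputs. Merge parallel edges, which cannot increase the path-norm. Keep only the finitely many copies that lead to an output.

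Each path of the resulting network projects to a path of $G$, so the network is of the type of $G$. Its $L^1$ path-norm is at most $\sum_m\pi_mt^{-m}\sum_{v\in N_{\rm out}}\alpha_v\le At^{-m_0}$. ∎

*Proof of Theorem 3.2.* Since $\Psi_q(\theta)<r$, we can choose a splitting, a value of $\eta$, a certificate $\lambda$ and positive numbers $A_1,S_1$ with
$$A_1\ge A,\qquad S_1^2\ge\sum_{N_{\rm in}}\lambda_u,\qquad A_1^{1-s}S_1^s=r.$$
Take the integer $m_0$ such that $e^{\eta m_0}\le S_1/(A_1\tau)<e^{\eta(m_0+1)}$. Lemma B.1 gives a network with path-norm at most $A_1e^{s\eta m_0}\le r\tau^{-s}$. Its error is at most
$$S_1e^{-(1-s)\eta(m_0+1)}\|x\|_\infty\le r\tau^{1-s}\|x\|_\infty.\qquad∎$$

## C Proof of Theorem 3.1

Theorem 3.1 of Gonon et al. (2024) implies the following. On any fixed architecture of the type of $G$, an estimator whose $L^1$ path-norm never exceeds $\rho$ has expected generalization error at most $4LBC\rho/\sqrt n$.

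Let $\mathcal F(\rho)$ be the set of functions computed by all networks of the type of $G$ with $L^1$ path-norm at most $\rho$. Finitely many such networks can be placed side by side in one architecture of the same type, sharing their inputs and outputs. Apply the cited theorem to the estimator that selects the worst of them.

Networks with rational weights form a countable subset of $\mathcal F(\rho)$ that is dense for uniform convergence on $[-B,B]^{d_{\rm in}}$. By monotone convergence,
$$\mathbb E\sup_{f\in\mathcal F(\rho)}\operatorname{gen}(f)\le\frac{4LBC\rho}{\sqrt n}.$$

Let $r>\sup_\Theta\Psi_q$. By Theorem 3.2, each $R_\theta$ is within $rB\tau^{1-s}$ of a member of $\mathcal F(r\tau^{-s})$, uniformly on this cube. The test loss and the training loss each change by at most $L$ times that distance. Hence
$$\mathbb E\sup_{\theta\in\Theta}\operatorname{gen}(R_\theta)\le\frac{4LBC}{\sqrt n}\,r\tau^{-s}+2LBr\tau^{1-s}.$$
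Take $\tau=2C/\sqrt n$, use $1-s=2/q-1$, and let $r$ decrease to $\sup_\Theta\Psi_q$. ∎

## D Proof of Theorem 2.1

Draw the signs of $\theta$ independently and uniformly. By Proposition 2.1, we may replace $a^{u\to v}$ by $a^{u\to v}(\alpha_u/\alpha_v)^{1/q}$. Then $\|\Phi(\theta)\|_q=1$, and
$$\sum_u(a^{u\to v})^q=1\quad(v\notin N_{\rm in}),\qquad\sum_v(a^{u\to v})^q\le\Delta\quad(u\notin N_{\rm out}).$$
Let $J=\lceil\log_2|E|\rceil$. Give the edge $e$ the single index $j_e=\min(J,\lceil\log_2(1/a_e)\rceil)$. Take $t=2^{1-q}$ and $T=2^{1-q/2}$.

**First factor.** If $j_e=\lceil\log_2(1/a_e)\rceil$, then $a_et^{j_e}\le a_e^q$. Otherwise $a_et^{j_e}\le a_e\le1/|E|$. So the weights $a_et^{j_e}$ entering $v$ sum to at most $1+|\operatorname{ant}(v)|/|E|$.

By induction along the graph, the $L^1$ path-norm is at most the largest product of these sums along a path. Since $\sum_v|\operatorname{ant}(v)|=|E|$, it is at most $\exp(1)$.

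**Second factor.** Let $\gamma^2=16\Delta\log(14|E|^2/\delta)$, which is at least $1$. Let $d(v)$ be the length of the longest path from $v$ to the output. We show that $\lambda_v=\gamma^{2d(v)}$ is a certificate with probability at least $1-\delta$.

Define a matrix $Z(z)$ with one column per non-output neuron. It has one row per ReLU or identity neuron, and one row per edge entering a pooling neuron. The edge $e=(u\to v)$ supplies the entry $\gamma^{d(v)-d(u)}\theta_ez^{j_e}$. Condition (1) says exactly that $\|Z(z)\|\le1$ for $|z|=T$.

Since $2^{j_e}\le2/a_e$ and $d(u)\ge d(v)+1$, this entry has squared modulus at most $2a_e^q/\gamma^2$. So every row and column has squared norm at most $V=2\Delta/\gamma^2$. There are at most $|E|$ rows and $|E|$ columns.

We use Theorem 4.1.1 of Tropp (2015). If the entries of a fixed complex $d_1\times d_2$ matrix receive independent signs, and all squared row and column norms are at most $V$, then the spectral norm exceeds $y$ with probability at most $(d_1+d_2)\exp(-y^2/(2V))$. Thus, for fixed $z$,
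$$\mathbb P\big(\|Z(z)\|\ge\tfrac12\big)\le2|E|\exp\big(-\gamma^2/(16\Delta)\big)=\frac{\delta}{7|E|}.$$
With probability at least $1-\delta$, we therefore have $\|Z\|\le\frac12$ at $7|E|$ equally spaced points of the circle.

Let $H=\max_{|z|=T}\|Z(z)\|$. The matrix $Z$ is a polynomial of degree at most $J\le|E|$. By Bernstein's inequality, its derivative with respect to the angle has norm at most $JH$. Hence
$$H\le\frac12+\frac{\pi J}{7|E|}H\le\frac12+\frac H2,$$
and so $H\le1$.

It follows that $S^2\le d_{\rm in}\gamma^{2D}$. Therefore $\Psi_q\le\exp(1-s)\,(d_{\rm in}\gamma^{2D})^{s/2}$, and $s/2=1-1/q$. ∎

## E Lower bounds

Let $m$ be a power of $2$, and let $x^1,\dots,x^m$ be the rows of the Sylvester–Hadamard matrix. They are orthogonal, and at least half of the entries of each one equal $+1$. For $I\subset\{1,\dots,m\}$, let $\Pi_I$ be the orthogonal projection onto the span of $\{x^i:i\in I\}$. Set
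$$f_I(x)=\frac1m\sum_{k=1}^m\mathrm{ReLU}\big((\Pi_Ix)_k\big).$$
Then $f_I(x^i)=c_i\mathbb 1_{i\in I}$, where $c_i\ge1/2$ does not depend on $I$.

The rows of $\Pi_I$ have Euclidean norm at most $1$, so $\|\Phi\|_1\le\sqrt m$. By (2), $\Psi_2\le1$. By (4), $\Psi_q\le m^{1/q-1/2}$.

*Proof of Theorem 3.3.* Take $2n\le m<4n$, and let $X$ be uniform on the $x^i$. Let $\Theta$ consist of the networks $m^{1/2-1/q}f_I$. They satisfy $\Psi_q\le1$, and $m^{1/2-1/q}\ge\frac12n^{1/2-1/q}$.

For item 1, let $I$ be the set of points that do not appear in the sample. Then $f_I$ has training loss $0$ and test loss at least $1/4$.

For item 2, draw $I$ uniformly at random. The test point is unseen with probability at least $1/2$. In that case, given the training data, $f_I$ takes the values $0$ and $c_i$ at that point with equal probability. So any prediction has expected loss at least $1/8$ before scaling, and some $I$ attains this average.

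For the last statement, use the unscaled networks $f_I$. Replace each hidden neuron by $k$ copies and divide its outgoing weight by $k$. The function and the product of spectral norms are unchanged, while $\|\Phi\|_q$ is multiplied by $k^{1/q-1}$. Take $k$ large. ∎

*Proof of the lower bound in Theorem 4.1.* By homogeneity, assume $r_\ell=1$. Take $m\ge n$ and the points $x^i/\sqrt m$ for $i\le n$. Given the signs $\varepsilon_i$, let $I=\{i\le n:\varepsilon_i=1\}$. Choose $M_1=n^{-1/p}\Pi_I$, $M_2=m^{-1/2}(1,\dots,1)$, and $M_\ell=1$ for $\ell>2$.

These matrices are admissible because $\Pi_I$ has rank at most $n$. The output at the $i$-th point is $n^{-1/p}c_i\mathbb 1_{\varepsilon_i=1}$. Hence $\mathcal R_n\ge n^{-1/p}/4$. ∎

## F Upper bound in Theorem 4.1

Assume $r_\ell=1$. Constants $c$ depend only on $p$ and $p'$. Let $\|\cdot\|_n$ denote the root mean square, over the sample, of the Euclidean norm. Let $\mathcal N$ denote covering numbers for this norm.

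The leading singular directions of each layer will be covered explicitly. The remaining directions will be handled by Lemma B.1.

**Step 1: entropy of path-norm balls with Euclidean inputs.** Consider scalar-valued networks without pooling, of depth at most $D$, whose input neurons are linear forms of norm at most $1$ in a vector $\mathbf x$. Let $\mathcal E(\rho)$ be the class of those with $L^1$ path-norm at most $\rho$. We claim that, on any sample with $\|\mathbf x\|_n\le1$,
$$\log\mathcal N(\mathcal E(\rho),\varepsilon)\le cD\rho^2/\varepsilon^2.\tag{6}$$

For a fixed architecture of this kind, Theorem E.1 of Gonon et al. (2024) states that, for every convex nondecreasing $g\ge0$,
$$\mathbb E\,g\Big(\sup_f\sum_i\varepsilon_if(\mathbf x_i)\Big)\le\frac{3^D}2\,\mathbb E\,g\Big(\rho\max_u\Big|\sum_i\varepsilon_iu(\mathbf x_i)\Big|\Big).$$
Here $u$ ranges over the input neurons and the constant $1$. The inequality extends to all of $\mathcal E(\rho)$: pick one nearly optimal network for each sign vector and place them side by side.

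The maximum over $u$ is at most $Z=\|\sum_i\varepsilon_i(\mathbf x_i,1)\|_2$. Put $V^2=n+\sum_i\|\mathbf x_i\|_2^2$. Then $\mathbb EZ\le V$, and the bounded differences inequality gives $\mathbb Ee^{\mu Z}\le e^{\mu V+\mu^2V^2/2}$ for $\mu>0$. Take $g$ exponential, apply Jensen's inequality and optimize the exponent:
$$\mathbb E\sup_f\sum_i\varepsilon_if(\mathbf x_i)\le\rho V\big(1+\sqrt{2D\log3}\big)\le3\rho V\sqrt D.$$
This holds for any sample.

For standard Gaussian variables $\gamma_i$, positive homogeneity gives $\gamma_if(\mathbf x_i)=\operatorname{sgn}(\gamma_i)f(|\gamma_i|\mathbf x_i)$. Conditioning on the $|\gamma_i|$ shows that the Gaussian width $w$ of the class is at most $3\rho\sqrt{2Dn}$ when $\|\mathbf x\|_n\le1$. Sudakov's inequality, $\varepsilon\sqrt{n\log\mathcal N}\le cw$, then proves (6).

**Step 2: heads and tails.** Let $\xi=1/p-1/p'$, $T=2^{1/p'}$ and $t=2^{1/p'-1/2}$. Let $M_{\ell,j}$ be the part of the singular value decomposition of $M_\ell$ with indices $2^j\le i<2^{j+1}$. The hypothesis gives
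$$T^j\|M_{\ell,j}\|\le b\,2^{-j\xi},\qquad t^j\|M_{\ell,j}\|_F\le b\,2^{-j\xi}.$$
Let $j_0\ge1$ be the smallest integer with $b\sum_{j\ge j_0}2^{-j\xi}\le1/2$. Put $\nu=2^{j_0}$, so that $\nu\le c\,b^{1/\xi}$. Write
$$M_\ell=U_\ell V_\ell+\bar M_\ell,\qquad\bar M_\ell=\sum_{j\ge j_0}M_{\ell,j},$$
where $U_\ell$ has $\nu$ columns, $V_\ell$ has $\nu$ rows, and $\|U_\ell\|,\|V_\ell\|\le1$. For the last layer, take $V_D$ to have first row $M_D$ and all other rows zero.

For $0\le\ell<D$, treat $\mathbf x=(x,y_1,\dots,y_\ell)$, with $y_k\in\mathbb R^\nu$, as a free input. Define
$$g_0=x,\qquad g_k=\mathrm{ReLU}(U_ky_k+\bar M_kg_{k-1}).$$
Let $\mathcal G_\ell$ be the class of all functions $\mathbf x\mapsto\langle w,g_\ell\rangle$, over $\|w\|_2\le1$ and all admissible matrices.

**Step 3: entropy of $\mathcal G_\ell$.** Split such a network by giving index $j$ to $M_{k,j}$ for $j\ge j_0$, and index $0$ to $U_k$ and $w$. On $|z|=T$ we have $\|\bar M_k[z]\|\le1/2$. Therefore
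$$\|U_ky+\bar M_k[z]g\|_2^2\le2\|y\|_2^2+\|g\|_2^2.$$
So the vector $\lambda$ equal to $2$ on the $y_k$ and to $1$ elsewhere is a certificate.

Given $\varepsilon>0$, choose $m_0$ with $T^{-(m_0+1)}\le\varepsilon<T^{-m_0}$. Lemma B.1 gives an approximant with error at most $\sqrt2\,\varepsilon\|\mathbf x\|_2$.

In this approximant, merge all edges from the inputs to a given neuron into one edge from a unit linear form. The weight of the new edge is the Euclidean norm of the merged weights. The induction in Step 4 of Lemma B.1 then bounds the vector of path-norms up to layer $k$, at index $m$, by $t^{-m}\alpha^{(k)}$. Using the spectral norm bound $\|\,|M|\,\|\le\|M\|_F$, we get
$$\|\alpha^{(1)}\|_2\le\|U_1\|_F+\tfrac12,\qquad\|\alpha^{(k)}\|_2\le\|U_k\|_F+\tfrac12\|\alpha^{(k-1)}\|_2.$$
Since $\|U_k\|_F\le\sqrt\nu$, all these norms are at most $2\sqrt\nu$. Also $t^{-m_0}=(T^{m_0})^{p'/2-1}\le\varepsilon^{1-p'/2}$.

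So the approximant belongs to $\mathcal E(2\sqrt\nu\,\varepsilon^{1-p'/2})$. This is also true for $\ell=0$, where it is a linear form of norm at most $t^{-m_0}$. By (6) and homogeneity, on any sample with $\|\mathbf x\|_n\le H$,
$$\log\mathcal N(\mathcal G_\ell,\varepsilon)\le cD\nu\,(H/\varepsilon)^{p'}\qquad(\varepsilon>0).\tag{7}$$

**Step 4: covering the heads in order.** Fix $0<\varepsilon\le1$ and an admissible network. Let $h_0=x$, and let $h_\ell$ be its hidden layers. We choose the values of $y_1,\dots,y_D$ on the sample one after another.

Suppose $y_1,\dots,y_{\ell-1}$ have been chosen. They define a sample for $\mathcal G_{\ell-1}$. Fix a cover of that class at scale $\varepsilon/(D\sqrt\nu)$ that depends only on this sample. Each coordinate of $V_\ell g_{\ell-1}$ belongs to $\mathcal G_{\ell-1}$. So we can pick the $\nu$ coordinates of $y_\ell$ from the cover in such a way that
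$$\|y_\ell-V_\ell g_{\ell-1}\|_n\le\varepsilon/D.$$

For $\ell<D$ we have
$$g_\ell=\mathrm{ReLU}\big(M_\ell g_{\ell-1}+U_\ell(y_\ell-V_\ell g_{\ell-1})\big).$$
All the matrices involved are contractions. By induction, $\|g_\ell-h_\ell\|_n\le\ell\varepsilon/D$ for $\ell<D$. Hence $\|y_\ell-V_\ell h_{\ell-1}\|_n\le\varepsilon$ for all $\ell\le D$.

In particular $\|y_\ell\|_n\le2$, so (7) applies at every stage with $H=2\sqrt D$. The first coordinate of $y_D$ is within $\varepsilon$ of the output of the network.

Counting the possible sequences $(y_1,\dots,y_D)$, the class in Theorem 4.1 satisfies
$$\log\mathcal N(\varepsilon)\le cD^2\nu^2\big(2D^{3/2}\sqrt\nu/\varepsilon\big)^{p'}\le(\Gamma/\varepsilon)^{p'},\qquad\Gamma=cD^{5/2}\nu^{3/2}.$$
The second inequality uses $p'>2$.

The functions of the class are bounded by $1$. Dudley's entropy integral gives, for $0<a\le1$,
$$\mathcal R_n\le c\Big(a+\frac1{\sqrt n}\int_a^1(\Gamma/\varepsilon)^{p'/2}\,d\varepsilon\Big).$$
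Take $a=\Gamma n^{-1/p'}$. If this exceeds $1$, the claimed bound is trivial. Otherwise the integral is at most $a\sqrt n/(p'/2-1)$. Thus $\mathcal R_n\le c\,D^{5/2}\,b^{3/(2\xi)}\,n^{-1/p'}$. ∎

## G Related works

**Obstructions.** Neyshabur et al. (2015) showed that the $L^q$ path-norm with $q>1$ does not control capacity independently of the width. Golowich et al. (2018) proved a lower bound of order $W^{1/2-1/p}/\sqrt n$ at width $W$ under Schatten constraints. Vardi et al. (2022) showed that spectral norms are insufficient even with one hidden ReLU layer. The construction in Appendix E is a variant of these examples. The upper bounds that match it are the contribution here.

**Compression.** Bounding the error of a network through a simpler approximant is standard (Arora et al., 2018; Suzuki et al., 2020; Hsu et al., 2021). Suzuki et al. exploit decaying spectra, and Barsbey et al. (2021) exploit heavy-tailed weights. Their bounds depend on the size of the network. Barron & Klusowski (2019) and Theisen et al. (2019) sample paths, with an error governed by the $L^1$ path-norm. Here the approximant is larger than the original network, and only its path-norm is reduced. The sequential cover in Appendix F follows the scheme of Bartlett et al. (2017). Shamir (2026) also separates leading singular directions, within a sampling argument that covers general Lipschitz activations.

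**Interpolation.** Interpolation between matrices bounded in absolute value and matrices bounded in spectral norm was studied by Pisier (2010). Real interpolation of Lipschitz maps is classical (Tartar, 1972). Definition 2.2 measures a sequence by absolute sums at one endpoint and by a supremum over a circle at the other. Constructions of this mixed kind appear in the framework of Lindemulder & Lorist (2024). Computing a quantity at several accuracies at once is the idea behind multilevel Monte Carlo (Giles, 2008).

**Quadratic certificates.** Condition (1) is a simple form of the quadratic constraints used by Fazlyab et al. (2019) to bound Lipschitz constants. Treating convolutions in frequency and nonlinearities in time is the method of Zames (1966) in control theory. To our knowledge, it has not previously been applied with a pruning threshold in the role of time.
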